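\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\bf A short convergence proof for the simplified bundle method
with upper-$C^2$ objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
A short proof is given of the global convergence theorem of Wang and Petra for
their simplified bundle method: for an upper-$C^2$ objective, and under the
linear independence constraint qualification (LICQ), all accumulation points are
Karush--Kuhn--Tucker (KKT) points. The proof needs no lower bound on the step
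lengths, no stabilization of the penalty parameter and no case analysis of the
descent. It also uses no second derivatives, so the bounded Hessian hypothesis
of the theorem is removed. LICQ may be understood as in the original proof or as
in the textbook definition. A polynomial example shows that the theorem would be
false if the textbook definition were applied unchanged at infeasible points.
\end{abstract}

\noindent\textbf{Keywords:} Nonsmooth optimization; Upper-$C^2$;
Sequential quadratic programming; Global convergence

\section{Introduction}

The subject of this report is the constrained problem
\begin{equation}\label{prob}
 \underset{x}{\text{minimize}}\ \ r(x)\qquad\text{subject to}\qquad
 c(x)=0,\quad x\in X:=\{x\in\R^n: 0\le x\le x_u\},
\end{equation}
where $x_u$ has positive entries, $c$ is a smooth map into $\R^m$, and $r$ is
upper-$C^2$ but possibly nonsmooth and nonconvex. Such objectives occur as
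optimal value functions in two-stage optimization, for instance in
security-constrained optimal power flow, and they are costly to evaluate. Wang
and Petra~\cite{WP} therefore designed a method of sequential quadratic
programming (SQP) type whose line search evaluates only the constraints. Their
main result, \cite[Theorem~3.9]{WP}, says that its accumulation points are KKT
points if LICQ holds at each of them. We reprove it for the same algorithm and
the same range of parameters, using none of the lemmas of~\cite{WP}.

\subsection{Earlier convergence analyses}

The proof in~\cite{WP} goes through five lemmas, and the later
version~\cite{WP2} keeps this route. These are the closest works, and we know of
no other proof for this algorithm. Wang, Aravena and Petra~\cite{WAP} study a
stochastic variant without rejected steps. In~\cite{WP3} the method is replaced
by one with a relaxed subproblem and a classical line search, which is analyzed
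in six lemmas under the Mangasarian--Fromovitz condition. Mordukhovich, Song,
Zeng and Zhang~\cite{MSZZ} treat a penalty SQP method for inequality constrained
difference programs. In all of these, the smooth constraint data have at least
locally Lipschitz gradients. Recent work on upper-$C^2$ objectives also covers
projected subgradient methods~\cite{KKL} and descent on
submanifolds~\cite{KL}.

The tools used below are not new. Descent of an $\ell_1$ penalty function along
SQP directions goes back to Han~\cite{Han}. Dividing that function by the
penalty parameter is a known device; see~\cite{BGN}. The argument from the last
failed trial step is the standard one for Armijo's
rule~\cite[Proposition~1.2.1]{Ber}. Optimality conditions for the subproblem are
written with normal cones in~\cite{WAP,MSZZ}, and unbounded multipliers are
normalized in~\cite[Lemma~3.10]{WP3}, among many other places.

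\subsection{The simplification}

Three parts of the analysis in~\cite{WP,WP2} turn out to be unnecessary.
\begin{enumerate}
\item \emph{The case analysis.} Descent is proved there in three cases, each with
its own auxiliary line search inequality. Here the line search condition is
added to a single estimate for the objective, and the multiplier terms cancel.
\item \emph{The lower bound on the step lengths.} This is the only purpose of the
Hessian bound. Without it, $c\in C^1$ is enough.
\item \emph{Stabilization of the penalty parameter.} It is inferred there from
boundedness of the multipliers, although the running maximum of a bounded
sequence can increase infinitely often. The scaled merit function is monotone
regardless.
\end{enumerate}
The last two steps also occur in~\cite{WP3}. What remains takes about a page.

Section~\ref{sec:pre} collects the standard facts we use.
Section~\ref{sec:alg} states the algorithm and proves the theorem; the whole
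proof is in Section~\ref{sec:conv}. Sections~\ref{sec:infeas} and~\ref{sec:ex}
are not needed for it. They settle what happens under a weaker reading of LICQ.

\section{Preliminaries and notations}\label{sec:pre}

We write $\norm{\cdot}$ for the Euclidean norm, $e_i$ for the coordinate vectors,
$\nabla c(x)$ for the $n\times m$ matrix of constraint gradients, and
$v(x)=\norm{c(x)}_1$.

A function $r$ is upper-$C^2$ on an open set if and only if each point has a
neighborhood on which $C\norm{\cdot}^2-r$ is convex for some $C>0$
\cite[Theorem~10.33]{RW}. Let the open set contain $X$. Since $r$ is locally
Lipschitz, its Clarke subdifferential $\bar\partial r$ is nonempty and uniformly
bounded on $X$ and has closed graph \cite[Propositions~2.1.2 and~2.1.5]{Cl}. By
compactness, one constant $C$ makes $C\norm{\cdot}^2-r$ locally convex, hence
convex, on a convex neighborhood of $X$. Its subgradient inequality reads
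\begin{equation}\label{upper}
 r(y)\le r(x)+g^T(y-x)+C\norm{y-x}^2
 \qquad(x,y\in X,\ g\in\bar\partial r(x)).
\end{equation}

For $x\in X$, the active bounds and the normal cone are
\[
 I(x)=\{i: x_i=0\text{ or }x_i=(x_u)_i\},\qquad
 N(x)=\{\nu:\nu^T(y-x)\le0\text{ for all }y\in X\}.
\]
The map $N$ has closed graph. Varying one coordinate of $y$ at a time shows that
$N(x)$ consists of the vectors $\zeta_u-\zeta_l$ with $\zeta_l,\zeta_u\ge0$ and
$\zeta_l^Tx=\zeta_u^T(x_u-x)=0$. In particular, its elements vanish outside
$I(x)$. The KKT conditions of~\cite{WP} at $\bar x\in X$ thus take the form
\begin{equation}\label{kkt}
 c(\bar x)=0,\qquad \nabla c(\bar x)\bar\lambda-\bar g\in N(\bar x)
 \quad\text{for some }\bar\lambda\in\R^m,\ \bar g\in\bar\partial r(\bar x).
\end{equation}

We call $J\subset\{1,\dots,n\}$ \emph{independent at} $x$ if
$\nabla c_1(x),\dots,\nabla c_m(x)$ and $e_i$, $i\in J$, are linearly
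independent. Equivalently, $\nabla c(x)\mu$ vanishes outside $J$ only for
$\mu=0$.

\section{Simplified bundle algorithm}\label{sec:alg}

The following assumption holds throughout. It is weaker than Assumptions~3.1
and~3.2 of~\cite{WP}, which also ask for a bound on the Hessians of the
constraints.

\begin{assumption}\label{ass}
On an open set containing $X$, the function $r$ is upper-$C^2$ and $c$ is
continuously differentiable.
\end{assumption}

\subsection{Algorithm description}

The parameters satisfy
\[
 0<\eta_l^+\le1\le\eta_l^-,\qquad
 0<\eta_\beta<\eta_\gamma^+\le1\le\eta_\gamma^-,\qquad
 \eta_\alpha>1,\qquad\gamma>0.
\]
Given $x_k\in X$, $g_k\in\bar\partial r(x_k)$ and $\alpha_k>0$, the direction
$d_k$ solves
\begin{equation}\label{qp}
 \underset{d}{\text{minimize}}\ \ g_k^Td+\tfrac12\alpha_k\norm d^2
 \qquad\text{subject to}\qquad c(x_k)+\nabla c(x_k)^Td=0,\quad x_k+d\in X.
\end{equation}
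As in \cite[Sections~3.1 and~3.2]{WP}, the subproblems that arise are assumed
feasible, so the separate restoration procedure of~\cite{WP} is never called.
The solution and its multiplier $\lambda^{k+1}$, which may be any one if there
are several, are characterized by
\begin{equation}\label{opt}
 c(x_k)+\nabla c(x_k)^Td_k=0,\qquad
 \nabla c(x_k)\lambda^{k+1}-g_k-\alpha_kd_k\in N(x_k+d_k).
\end{equation}
Put
\[
 p_k=|(\lambda^{k+1})^Tc(x_k)|,\qquad q_k=\tfrac12\alpha_k\norm{d_k}^2,\qquad
 \delta_k(\beta)=-\beta g_k^Td_k-\beta^2q_k .
\]
In this notation the line search condition of~\cite{WP} is
\begin{equation}\label{ls}
 \theta_k\bigl[v(x_k)-v(x_k+\beta d_k)\bigr]\ge
 \beta\,(\eta_\gamma^-p_k-\eta_\beta q_k),
\end{equation}
and the two acceptance quantities are
\begin{align*}
 \rho_k&=r(x_k)-r(x_k+d_k)
   -\min\{\eta_l^+\delta_k(1),\ \eta_l^-\delta_k(1)\},\\
 \rho_k^\beta&=r(x_k)-r(x_k+\beta_kd_k)
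   -\min\{\eta_\gamma^+\delta_k(\beta_k),\ \eta_\gamma^-\delta_k(\beta_k)\}.
\end{align*}
Each minimum equals $\eta^+\delta$ if $\delta\ge0$ and $\eta^-\delta$ if
$\delta<0$, which is the definition in~\cite{WP}. It never exceeds $\delta$.

\medskip
\noindent\textbf{Algorithm 1} (Wang and Petra, with stopping tolerance zero).
Choose $x_0\in X$, $\alpha_0>0$ and $\theta_{-1}\ge0$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Take $g_k\in\bar\partial r(x_k)$ and compute $d_k,\lambda^{k+1}$
from~\eqref{qp}. Stop if $d_k=0$.
\item Set
$\theta_k=\max\{\theta_{k-1},\ \eta_\gamma^-\norm{\lambda^{k+1}}_\infty+\gamma\}$.
\item If $\rho_k>0$, let $\beta_k$ be the first of $1,\frac12,\frac14,\dots$ that
satisfies~\eqref{ls}.
\item If $\rho_k>0$ and $\rho_k^\beta\ge0$, the step is \emph{serious}:
$x_{k+1}=x_k+\beta_kd_k$ and $\alpha_{k+1}=\alpha_k$. Otherwise it is
\emph{rejected}: $x_{k+1}=x_k$ and $\alpha_{k+1}=\eta_\alpha\alpha_k$.
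\end{enumerate}

\subsection{Convergence analysis}\label{sec:conv}

When $d_k=0$, conditions~\eqref{opt} are the KKT conditions~\eqref{kkt} at $x_k$.
From now on we assume $d_k\ne0$ for all $k$. The iterates stay in $X$ by
convexity, so $x_k$, $d_k$ and $g_k$ are bounded. For $0<\beta\le1$ let
\[
 \omega(\beta)=\max_{x,\,x+d\in X}
 \frac{\norm{c(x+\beta d)-c(x)-\beta\nabla c(x)^Td}_1}{\beta}.
\]
Since $\nabla c$ is uniformly continuous on $X$, we have $\omega(\beta)\to0$ as
$\beta\to0$.

\begin{lemma}\label{lem:tests}
Condition~\eqref{ls} holds whenever $\theta_k\omega(\beta)\le\eta_\beta q_k$, so
each line search terminates. Only finitely many steps are rejected, so
$\{\alpha_k\}$ is bounded.
\end{lemma}
\begin{proof}
The equation in~\eqref{opt} gives
$v(x_k+\beta d_k)\le(1-\beta)v(x_k)+\beta\omega(\beta)$, and step~2 gives
$\theta_kv(x_k)\ge\eta_\gamma^-p_k$. The left side of~\eqref{ls} is therefore at
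least $\beta(\eta_\gamma^-p_k-\theta_k\omega(\beta))$, which proves the first
claim.

If $\alpha_k>2C$, then~\eqref{upper} gives
$r(x_k)-r(x_k+\beta d_k)>\delta_k(\beta)$ for all $\beta\in(0,1]$, and the step
is serious. Each rejection thus requires $\alpha_k\le2C$ and multiplies
$\alpha_k$ by $\eta_\alpha>1$, which can happen only finitely often.
\end{proof}

We measure progress by the scaled merit function
\[
 \psi_k=\frac{r(x_k)-\min_Xr}{\theta_k}+v(x_k)\ \ge0 ,
\]
which cannot go up when the penalty parameter is raised.

\begin{lemma}\label{lem:descent}
The sequence $\{\psi_k\}$ converges, and $\beta_kq_k/\theta_k\to0$.
\end{lemma}
\begin{proof}
Let $k$ be beyond the last rejection. Testing the inclusion in~\eqref{opt} with
$y=x_k$ gives
\[
 -g_k^Td_k\ge\alpha_k\norm{d_k}^2+(\lambda^{k+1})^Tc(x_k)\ge2q_k-p_k ,
\]
so $\delta_k(\beta_k)\ge\beta_k(q_k-p_k)$. As $\rho_k^\beta\ge0$,
$p_k,q_k\ge0$ and $0<\eta_\gamma^+\le\eta_\gamma^-$, it follows that
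\[
 r(x_k)-r(x_{k+1})\ge\beta_k(\eta_\gamma^+q_k-\eta_\gamma^-p_k).
\]
Add~\eqref{ls} with $\beta=\beta_k$; the terms in $p_k$ cancel. Dividing by
$\theta_k$ and using $\theta_{k+1}\ge\theta_k$, we get
\[
 \psi_k-\psi_{k+1}\ge(\eta_\gamma^+-\eta_\beta)\,\beta_kq_k/\theta_k>0 .
\]
Both claims follow, because $\psi_k\ge0$.
\end{proof}

The constraint qualification enters only now. Since~\cite{WP} does not spell out
which bounds count as active, we allow two conventions. We say that \emph{LICQ
holds} at an accumulation point $\bar x$ of $\{x_k\}$ if at least one of the
following is true.
\begin{itemize}
\item[(L1)] Every set $J$ that equals $I(x_k+d_k)$ along some subsequence
$x_k\to\bar x$ is independent at $\bar x$.
\item[(L2)] $c(\bar x)=0$, and $I(\bar x)$ is independent at $\bar x$.
\end{itemize}
Condition (L1) is the hypothesis as it is used in the proof of
\cite[Lemma~3.8]{WP}, where the active bounds are those of the subproblem. It
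does not presuppose that $\bar x$ is feasible. Condition (L2) is the textbook
definition, which is made at feasible points
\cite[Definitions~12.1 and~12.4]{NW}.

\begin{lemma}\label{lem:mult}
If LICQ holds at every accumulation point, then $\{\lambda^k\}$ is bounded.
\end{lemma}
\begin{proof}
Otherwise there is a subsequence along which $\norm{\lambda^{k+1}}\to\infty$,
$\lambda^{k+1}/\norm{\lambda^{k+1}}\to\mu\neq0$, $x_k\to\bar x$, $d_k\to\bar d$,
and $I(x_k+d_k)=J$ is constant. Divide the inclusion in~\eqref{opt} by
$\norm{\lambda^{k+1}}$. Since $g_k+\alpha_kd_k$ is bounded, the limit
$\nu=\nabla c(\bar x)\mu$ lies in $N(\bar x+\bar d)$ and vanishes outside $J$. So
(L1) fails. If $c(\bar x)=0$, the equation in~\eqref{opt} gives
$\nu^T\bar d=-\mu^Tc(\bar x)=0$. Then $\nu\in N(\bar x)$, and $\nu$ vanishes
outside $I(\bar x)$. So (L2) fails too, a contradiction.
\end{proof}

\begin{theorem}\label{thm}
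Let Assumption~\ref{ass} hold. Suppose that LICQ holds at every accumulation
point of the iterates of Algorithm~1, or merely that $\{\lambda^k\}$ is bounded.
Then $d_k\to0$, and every accumulation point is a KKT point of~\eqref{prob}.
\end{theorem}
\begin{proof}
In either case $\{\lambda^k\}$ is bounded, by Lemma~\ref{lem:mult}. Hence so is
$\{\theta_k\}$, and $\beta_kq_k\to0$ by Lemma~\ref{lem:descent}. Suppose that
$q_k\ge\varepsilon>0$ along a subsequence. Then $\beta_k\to0$ along it, so
eventually $2\beta_k$ has been tried and has failed~\eqref{ls}.
Lemma~\ref{lem:tests} gives
$\eta_\beta\varepsilon<\theta_k\omega(2\beta_k)\to0$, which is impossible. Thus
$q_k\to0$, and $d_k\to0$ because $\alpha_k\ge\alpha_0$.

Given an accumulation point $\bar x$, choose a subsequence along which
$(x_k,g_k,\lambda^{k+1})\to(\bar x,\bar g,\bar\lambda)$. The graphs of
$\bar\partial r$ and $N$ are closed and $\alpha_kd_k\to0$, so~\eqref{opt}
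becomes~\eqref{kkt} in the limit.
\end{proof}

Accumulation points exist because $X$ is compact. This completes the proof of
\cite[Theorem~3.9]{WP}.

\subsection{Linear independence at infeasible points}\label{sec:infeas}

One might also read LICQ as (L2) with the requirement $c(\bar x)=0$ deleted.
Under that reading the following is true.

\begin{proposition}\label{prop}
Suppose that $I(\bar x)$ is independent at $\bar x$ for every accumulation point
$\bar x$. Then either all accumulation points are KKT points, or none of them is
feasible.
\end{proposition}
\begin{proof}
If $\{\lambda^k\}$ is bounded, Theorem~\ref{thm} applies. Otherwise
$\theta_k\to\infty$, so $v(x_k)$ converges to $\lim\psi_k$. If this limit were
zero, (L2) would hold at every accumulation point, contrary to
Lemma~\ref{lem:mult}. It is therefore positive.
\end{proof}

\section{An example}\label{sec:ex}

The second alternative of Proposition~\ref{prop} does occur, so the theorem is
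false under the reading of Section~\ref{sec:infeas}. The iterates below stall in
a way that recalls the example of W\"achter and Biegler~\cite{WB} for interior
point methods.

\begin{example}
Write $x=(s,t,z)$ and consider
\[
 \text{minimize}\ \ z\qquad\text{subject to}\qquad
 s-z(t-s^2)=0,\quad t-s^2=0,\quad x\in[0,2]\times[-2,2]\times[-1,1].
\]
Take $\alpha_0=\gamma=\eta_l^\pm=\eta_\gamma^\pm=1$, $\eta_\beta=\frac12$,
$\eta_\alpha=2$ and $\theta_{-1}=0$.
\end{example}

The origin is feasible. A translation puts the box in the form~\eqref{prob}, and
a smooth cutoff away from the box makes the Hessians globally bounded. Neither
affects the algorithm. Define
\[
 b_k=2^{-k-4},\qquad s_0=1,\qquad s_{k+1}=(1-b_k)s_k,\qquad
 w_k=s_k\sum_{i\ge k}\frac{b_i^2s_i}{1-b_i}.
\]
Since $\sum_kb_k=\frac18$ and $\sum_{i\ge k}b_i^2=\frac43b_k^2$, we have
\begin{equation}\label{ex1}
 \tfrac78\le s_k\le1,\qquad 0<w_k\le\tfrac32b_k^2s_k^2<\tfrac1{100},\qquad
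 w_{k+1}=(1-b_k)w_k-b_k^2s_k^2 .
\end{equation}
Start at $x_0=(1,1+w_0,0)$. We show by induction that $x_k=(s_k,s_k^2+w_k,0)$,
$\alpha_k=1$ and $\theta_k=1+1/w_k$. Drop the index $k$ and put $a=w+2s^2<2.01$.

\emph{The subproblem.} At $x$ we have $c=(s,w)$, $\nabla c_1=(1,0,-w)$,
$\nabla c_2=(-2s,1,0)$ and $g=(0,0,1)$. The pair $d=(-s,-a,0)$,
$\lambda=(-1/w,-a)$ satisfies~\eqref{opt}, because $c+\nabla c^Td=0$,
\[
 x+d=(0,-s^2,0),\qquad \nabla c\,\lambda-g-d=(s+2sa-1/w,\,0,\,0),
\]
and $s+2sa-1/w<0$. The direction is unique by strict convexity, and the last two
components of the inclusion determine $\lambda$. Since $w_k$ decreases,
$\theta=1+1/w$.

\emph{The line search.} Here $p=s/w+aw$, $q=\frac12(s^2+a^2)$ and
$c(x+\beta d)=\bigl((1-\beta)s,\ (1-\beta)w-\beta^2s^2\bigr)$. So~\eqref{ls} is
equivalent to
\begin{equation}\label{ex2}
 \theta\bigl(|(1-\beta)w-\beta^2s^2|-w\bigr)\le\beta\,(s-aw+q/2),
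\end{equation}
whose right side lies strictly between $0$ and $3\beta$. At $\beta=b$ the left
side is $\theta(w_{k+1}-w_k)<0$, so~\eqref{ex2} holds. For $2b\le\beta\le1$,
\eqref{ex1} gives $w\le\frac38\beta^2s^2$, and the left side is at least
\[
 \frac{\beta^2s^2-2w}{w}\ge\frac{\beta^2s^2}{4w}\ge\frac{\beta^2}{6b^2}
 \ge\frac{\beta}{3b}>3\beta .
\]
Backtracking therefore returns $\beta_k=b_k$.

\emph{Acceptance.} The objective is constant along $d$, and
$\delta(\beta)=-\beta^2q<0$. Hence $\rho_k>0$ and $\rho_k^\beta>0$, and the step
is serious. The recursion in~\eqref{ex1} completes the induction.

Consequently $x_k\to\bar x=(\bar s,\bar s^2,0)$ with $\frac78\le\bar s\le1$. No
bound is active at $\bar x$, and the constraint gradients $(1,0,0)$ and
$(-2\bar s,1,0)$ are linearly independent. Yet $c_1(\bar x)=\bar s\neq0$, so
$\bar x$ is not a KKT point. This is consistent with Theorem~\ref{thm}: (L2)
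fails by infeasibility, and (L1) fails because $I(x_k+d_k)=\{1\}$ and
$\nabla c_1(\bar x)=e_1$.

\section{Conclusions}

Convergence of the simplified bundle method comes from using the
inclusion~\eqref{opt} three times. Testing it at the current iterate gives
descent, normalizing it bounds the multipliers, and passing to the limit gives
the KKT conditions. Continuously differentiable constraints suffice. At an
accumulation point not known to be feasible, independence with respect to the
bounds active at that point is not enough, whereas independence with respect to
those active in the subproblems is.

\end{document}
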